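\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}

\begin{document}

\title{A Short Proof of the Yang--Wesel Bound for Binary Erasure Channels With Stop Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Wesel bounded the average blocklength needed to send one of $2^k$ messages with zero error over a binary erasure channel (BEC) with stop feedback, when decoding is allowed after every symbol. We give a short proof of their bound for every $k\ge1$ and every erasure probability $p\in[0,1)$. The sum that appears in the bound serves as a potential. Each parity check is chosen in advance to lower this potential as much as possible, and the bound follows by telescoping. The proof uses no random code ensemble, Markov chain, or waiting-time distribution. It specifies a deterministic linear code, which may depend on $p$. The same argument recovers the exact average blocklength of the Yang--Wesel ensemble, and it gives a strictly smaller bound when $k\ge2$ and $0<p<1$.
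\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{variable-length} stop-feedback (VLSF) code \cite{Polyanskiy2011} assigns an infinite codeword to each message and lets the receiver use feedback for a single purpose, which is to end the transmission. For a linear code on the binary erasure channel (BEC), each unerased symbol is a linear equation in the $k$ message bits. The receiver can stop without risk of error once it holds $k$ independent equations. The problem is to choose the equations so that this happens early on average.

Devassy \emph{et al.} \cite{Devassy2016} drew the equations independently and uniformly from the nonzero ones. Yang and Wesel \cite{Yang2023} obtained a better bound by sending the message bits first and random equations afterward. This is the main theorem of \cite{Yang2023}, and it also appears in \cite[Theorem 12]{Yang2022}. The proof in \cite{Yang2023} models the rank as an absorbing Markov chain, differentiates the generating function of a phase-type distribution, and inverts a $k\times k$ matrix.

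The simplest earlier method that we know is the coupon-collector argument, which writes the decoding time as a sum of geometric waiting times. Bertuzzo \emph{et al.} \cite[Theorem 3.1]{Bertuzzo2026} give it for uniform nonzero equations, and it adapts routinely to the Yang--Wesel bound. It avoids the matrix calculation. However, it still analyzes the rank process of an infinite random code and then extracts one code from the ensemble.

In this paper, we dispense with the random code and the analysis of its rank process. Our contributions are the following.
\begin{itemize}
\item We prove the Yang--Wesel bound for all $k\ge1$ and all erasure probabilities $p\in[0,1)$, using one average over a finite set and one telescoping sum. The proof specifies a deterministic code for each $k$ and $p$.
\item The same lines apply after any fixed initial segment of the code. They thereby give the bound of Devassy \emph{et al.}, its comparison with the Yang--Wesel bound, and a closed-form bound that is strictly smaller than both when $k\ge2$ and $0<p<1$.
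\end{itemize}

The tools are classical. Our rule for choosing equations is an instance of the method of conditional expectations \cite{Erdos1973}, and the telescoping is the drift argument that goes back to Foster \cite{Foster1953}. Applebaum \emph{et al.} \cite{Applebaum2014} built deterministic systematic rateless codes one parity check at a time for the binary symmetric channel. We take the rank decoder from \cite{Devassy2016} and the systematic start from \cite{Yang2023}. What we add is the observation that the bound is itself a potential whose decrease can be checked directly, so that no ensemble has to be analyzed first.

Section \ref{sec:prelim} fixes the model and recalls the known bounds. Section \ref{sec:main} describes the code and states the results, and Section \ref{sec:proofs} proves the two theorems. Section \ref{sec:conclusion} closes with the limitations of the construction.

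\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$ and $\G_k=\F_2^k\setminus\{\bm 0\}$. The standard basis of $\F_2^k$ is $\be_1,\dots,\be_k$, and $\bm 1$ is the all-ones vector. The BEC$(p)$, $p\in[0,1)$, replaces each input bit by the symbol $?$ with probability $p$, independently of everything else. Its capacity is $C=1-p$. The probability that at most $i$ of $n$ symbols are unerased is
\begin{align}
F(i;n,C)\triangleq\sum_{j=0}^{i}\binom nj C^jp^{n-j}.
\end{align}
For a fixed $k\ge1$, define the weights
\begin{align}
w_i\triangleq\frac{2^k-1}{2^k-2^i},\qquad 0\le i\le k-1.
\end{align}

\subsection{VLSF Codes}

We need the zero-error case of \cite[Definition 1]{Yang2023} in which every $n\in\N$ is a decoding time.

\begin{definition}
An $(l,\N,M,0)$ VLSF code for a message $W$, uniform on a set of size $M$, consists of:
\begin{itemize}
\item[1)] a random variable $U$ on a finite alphabet, known in advance at both ends;
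\item[2)] channel inputs $X_n=f_n(U,W)$, $n\ge1$, whose outputs are denoted by $Y_n$;
\item[3)] a stopping time $\tau$ of the filtration $\sigma(U,Y_1,\dots,Y_n)$, $n\in\N$, with $\E[\tau]\le l$;
\item[4)] an estimate $\hat W$, computed from $(U,Y_1,\dots,Y_\tau)$, with $\Prob[\hat W\ne W]=0$.
\end{itemize}
The code is \emph{deterministic} if $U$ is constant.
\end{definition}

\subsection{Previous Results for VLSF Codes over BECs}\label{subsec:previous}

None of the results recalled here is used in our proofs.

\begin{theorem}[Theorem 9, \cite{Devassy2016}]\label{thm:devassy}
For $k\ge1$ and $p\in[0,1)$, the BEC$(p)$ admits an $(l,\N,2^k,0)$ VLSF code with
\begin{align}
l\le\frac1C\left(k+\sum_{i=1}^{k-1}\frac{2^i-1}{2^k-2^i}\right)=\frac1C\sum_{i=0}^{k-1}w_i.\label{eq:devassy}
\end{align}
\end{theorem}

\begin{theorem}[Theorem 3, \cite{Yang2023}]\label{thm:yw}
For $k\ge1$ and $p\in[0,1)$, the BEC$(p)$ admits an $(l,\N,2^k,0)$ VLSF code with
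\begin{align}
l\le k+\frac1C\sum_{i=0}^{k-1}\frac{2^k-1}{2^k-2^i}\,F(i;k,C).\label{eq:yw}
\end{align}
\end{theorem}

Conversely, every such code has $l\ge k/C$ \cite[Corollary 6]{Devassy2016}.

For comparison, a coupon-collector proof of Theorem \ref{thm:yw} has five steps:
\begin{itemize}
\item[(a)] draw an infinite sequence of independent parity checks;
\item[(b)] count the vectors outside a subspace of dimension $i$;
\item[(c)] deduce that, from the random time at which rank $i$ is reached, the wait for rank $i+1$ is geometric with mean $w_i/C$;
\item[(d)] add these means given the rank at time $k$, average over that rank, and reorder the double sum;
\item[(e)] select an infinite sequence that does at least as well as the ensemble, since $U$ must have a finite alphabet.
\end{itemize}
Our proof keeps the count in (b). It replaces the other four steps by the fact that a maximum is at least a mean, followed by a telescoping sum.

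\section{Achievable Rates of Deterministic VLSF Codes over BECs}\label{sec:main}

We first define the code, and then state its performance and compare the resulting bounds.

\subsection{Greedy Parity Checks}\label{subsec:scheme}

Identify the message with $\bm b\in\F_2^k$. A sequence of \emph{columns} $\bg_1,\bg_2,\ldots\in\G_k$ defines the encoder $X_n=\bg_n^\top\bm b$. Let
\begin{align}
V_n&\triangleq\operatorname{span}\{\bg_j: 1\le j\le n,\ Y_j\ne{?}\},\\
S_n&\triangleq\dim V_n,\qquad \tau\triangleq\inf\{n\in\N:S_n=k\}.
\end{align}
The \emph{rank decoder} stops at time $\tau$ and solves the received equations. They have rank $k$, so $\bm b$ is their only solution and no error occurs. Note that $\tau>n$ if and only if $S_n<k$.

Given $\bg_1,\dots,\bg_n$, assign to each $\bg\in\G_k$ the score
\begin{align}
s_n(\bg)\triangleq\sum_{i=0}^{k-1}w_i\,\Prob[S_n=i,\ \bg\notin V_n].\label{eq:score}
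\end{align}
We call the column $\bg_{n+1}$ \emph{greedy} if it is the lexicographically first maximizer of $s_n$. The probabilities in \eqref{eq:score} are sums over the $2^n$ possible erasure patterns, so the score is a number determined by $p$ and the earlier columns. Greedy columns are therefore fixed before transmission, and the encoder needs no knowledge of the erasures that actually occur.

\subsection{Achievability of Zero-Error VLSF Codes}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $p\in[0,1)$. Take $\bg_n=\be_n$ for $n\le k$, and let all later columns be greedy. On the BEC$(p)$, the rank decoder satisfies
\begin{align}
\E[\tau]\le k+\frac1C\sum_{i=0}^{k-1}w_i\,F(i;k,C).\label{eq:main}
\end{align}
Hence Theorem \ref{thm:yw} holds, with a deterministic linear code.
\end{theorem}

\begin{IEEEproof}
The proof is given in Section \ref{subsec:proof-main}.
\end{IEEEproof}

The systematic start enters the proof only through the distribution of $S_k$. Any other start can take its place.

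\begin{theorem}\label{thm:prefix}
Let $k\ge1$, $p\in[0,1)$, and $m\in\N$. Fix any columns $\bg_1,\dots,\bg_m\in\G_k$, and put
\begin{align}
L_m\triangleq\sum_{n=0}^{m-1}\Prob[\tau>n]+\frac1C\sum_{i=0}^{k-1}w_i\,\Prob[S_m\le i].\label{eq:L}
\end{align}
If all later columns are greedy, then $\E[\tau]\le L_m$. If they are instead independent and uniform on $\G_k$, then the mean of $\tau$ over the columns and the channel equals $L_m$.
\end{theorem}

\begin{IEEEproof}
The proof is given in Section \ref{subsec:proof-prefix}.
\end{IEEEproof}

With the start $\be_1,\dots,\be_k$, the second assertion is the exact ensemble average computed in \cite{Yang2023}. Appending the overall parity check to this start lowers the bound.

\begin{corollary}\label{cor}
Let $k\ge1$ and $p\in[0,1)$, and define $L_0,\dots,L_{k+1}$ from the initial segments of $\be_1,\dots,\be_k,\bm1$. Then $L_0$ and $L_k$ are the right-hand sides of \eqref{eq:devassy} and \eqref{eq:yw}, and there is a deterministic $(L_{k+1},\N,2^k,0)$ VLSF code for the BEC$(p)$, where
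\begin{align}
L_{k+1}=k+1-C^k+\frac1C\sum_{i=0}^{k-1}w_i\,F(i;k+1,C).\label{eq:new}
\end{align}
Moreover, $L_{k+1}\le L_k\le L_0$, and the first inequality is strict if $k\ge2$ and $0<p<1$.
\end{corollary}

\begin{IEEEproof}
Any $k$ of these $k+1$ columns are linearly independent. For $m\le k+1$, the rank $S_m$ is thus the smaller of $k$ and the number of unerased symbols, so $\Prob[S_m\le i]=F(i;m,C)$ for $i<k$. Also, $\Prob[\tau>n]=1$ for $n<k$, and $\Prob[\tau>k]=1-C^k$. This gives the three formulas, and Theorem \ref{thm:prefix} gives the code.

For $0\le n\le k$, the same independence shows that $\bg_{n+1}\notin V_n$ whenever $S_n<k$. Hence $\Prob[S_n\le i]-\Prob[S_{n+1}\le i]=C\,\Prob[S_n=i]$ for $i<k$, and \eqref{eq:L} yields
\begin{align}
L_n-L_{n+1}=\sum_{i=0}^{k-1}(w_i-1)\,\Prob[S_n=i].
\end{align}
Every term is nonnegative because $w_i\ge1$. If $n=k\ge2$ and $0<p<1$, the term with $i=1$ is positive.
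\end{IEEEproof}

Table \ref{tab} evaluates the three bounds at $k=3$. For fixed $k$ and $p\to0$, each $F(i;k+1,C)$ in \eqref{eq:new} is $O(p^2)$, since its event requires at least two erasures. Therefore
\begin{align}
L_{k+1}=k+kp+O(p^2)=k/C+O(p^2),
\end{align}
which meets the converse to first order in $p$. The corresponding expansion of \eqref{eq:yw} is $L_k=k+(2-2^{1-k})kp+O(p^2)$.

\begin{table}[t]
\centering
\caption{Bounds on the Zero-Error Average Blocklength for $k=3$}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$p$ & Bound \eqref{eq:devassy} & Bound \eqref{eq:yw} & Bound \eqref{eq:new} & Converse $k/C$\\
\midrule
0.1 & 4.352 & 3.564 & 3.378 & 3.333\\
0.3 & 5.595 & 5.041 & 4.679 & 4.286\\
0.5 & 7.833 & 7.479 & 7.135 & 6.000\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

The first proof needs only the notation and the definitions in Section \ref{subsec:scheme}.

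\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof-main}

Put $\Phi_n\triangleq\sum_{i=0}^{k-1}w_i\,\Prob[S_n\le i]\ge0$. The rank never decreases, and $S_n\le i<S_{n+1}$ holds exactly when $S_n=i$, $\bg_{n+1}\notin V_n$, and symbol $n+1$ is unerased. The last event has probability $C$ and is independent of the first two, so
\begin{align}
\Phi_n-\Phi_{n+1}=C\,s_n(\bg_{n+1}).\label{eq:drop}
\end{align}
A subspace of dimension $i$ omits $2^k-2^i$ of the $2^k-1$ nonzero vectors, which is a fraction $1/w_i$. Averaging \eqref{eq:score} over $\bg$ therefore cancels the weights:
\begin{align}
\frac1{2^k-1}\sum_{\bg\in\G_k}s_n(\bg)=\sum_{i=0}^{k-1}\Prob[S_n=i]=\Prob[\tau>n].\label{eq:mean}
\end{align}
A greedy column scores at least this average, so $\Prob[\tau>n]\le(\Phi_n-\Phi_{n+1})/C$ for all $n\ge k$. Telescoping gives
\begin{align}
\E[\tau]=k+\sum_{n=k}^{\infty}\Prob[\tau>n]\le k+\frac{\Phi_k}{C}.\label{eq:telescope}
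\end{align}
Finally, $S_k$ is the number of unerased message bits, so $\Prob[S_k\le i]=F(i;k,C)$ and \eqref{eq:telescope} is \eqref{eq:main}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:prefix}}\label{subsec:proof-prefix}

Identities \eqref{eq:drop} and \eqref{eq:mean} hold for any fixed columns and any $n\in\N$. For greedy columns, telescoping from $m$ gives $\sum_{n\ge m}\Prob[\tau>n]\le\Phi_m/C$, which is the first assertion.

For random columns, let all probabilities, including those in $\Phi_n$, be taken over the columns as well. For $n\ge m$, the column $\bg_{n+1}$ is uniform given the earlier ones. Averaging \eqref{eq:drop} over the columns and using \eqref{eq:mean} thus gives
\begin{align}
\Phi_n-\Phi_{n+1}=C\,\Prob[\tau>n],\qquad n\ge m.
\end{align}
Since $\Phi_n\ge0$, the series $\sum_n\Prob[\tau>n]$ converges. It follows that $\Phi_n\le\Prob[\tau>n]\sum_i w_i\to0$. Hence $\sum_{n\ge m}\Prob[\tau>n]=\Phi_m/C$, which is the second assertion.\hfill$\blacksquare$

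\section{Conclusion}\label{sec:conclusion}

The Yang--Wesel bound follows from the two identities \eqref{eq:drop} and \eqref{eq:mean}, each of which concerns a single channel use. They also specify a deterministic code that meets the bound, and they lead to the bound \eqref{eq:new}, which is strictly smaller for $k\ge2$ and $0<p<1$.

The greedy rule uses the value of $p$, as the statement of Theorem \ref{thm:yw} permits, whereas the random ensemble does not. The rule also maximizes over $2^k-1$ vectors, and we do not claim that it can be evaluated efficiently. We have not treated the separate result of \cite{Yang2023} on finitely many decoding times. It would be interesting to find, for each $k$, one efficiently computable sequence of columns that meets \eqref{eq:yw} for all $p$ at once.

\end{document}
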